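# Linear Policies Are Optimal for High-Dimensional LQR with Domain Randomization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for the domain randomized linear quadratic regulator (LQR) require nearly identical systems, and they compare only against time-invariant linear controllers. We remove both restrictions for Gaussian randomization in high dimension. For any nominal system of bounded norm, any width of randomization and any fixed horizon, a linear time-varying policy is asymptotically optimal among all causal policies, including nonlinear and adaptive ones. For networks of identical agents with random couplings, the result extends to horizons proportional to the dimension and yields a sharp transition. On one side, a periodic decentralized linear controller stabilizes the network at nearly optimal cost. On the other, every policy incurs a cost exponential in the dimension. For an episodic subclass, policy gradient on a single sampled simulator converges from any initialization to a policy that is asymptotically optimal among all causal policies.

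## I. Introduction

Domain randomization (DR) trains one policy on a distribution of simulated systems [1]. In practice the distribution is wide and the policy is often recurrent, so that it can adapt to the system it encounters [2], [3]. The theory covers a different regime. Fujinami, Lee, Matni and Pappas [4] prove that policy gradient finds the best static gain when the systems lie within a distance of order $\operatorname{tr}(P)^{-11/2}$, where $P$ solves the Riccati equation. They ask to what extent such a restriction is fundamental.

A failure of DR may be due to the optimizer, to the policy class, or to a distribution so wide that no policy can handle it. To tell these apart one must know the optimum over all policies. This is a dual control problem, and such problems are generally intractable. We show that in high dimension it reduces to a deterministic problem over linear policies.

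### A. Related Work

*a) Domain Randomization:* The analysis of [4] has been extended to stochastic gradients [5] and to time-invariant policies with finite memory [6], both under small heterogeneity. Policy iteration is studied in [7]. The authors of [6] note the link with dual control and leave nonlinear policies to future work. Policy gradient is also understood for one system [8] and for parameters redrawn at every step [9], where there is nothing to adapt to.

*b) Dual and Adaptive Control:* Dual control goes back to Feldbaum [10], and recent exact analyses treat scalar models [11]. Nonlinear feedback can be necessary for worst-case robust stabilization [12], and periodic controllers can outperform time-invariant ones [13]. The closest lower bound is due to Chen and Hazan [14], who use a Gaussian state matrix of large variance to force a cost exponential in the dimension. We determine when this happens for a general class of systems, and match the bound with a controller.

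*c) High-Dimensional Dynamics:* Our covariance recursion is a linear instance of dynamic mean-field theory [15]. Lemma III.1 uses the Gaussian conditioning technique of [16], [17]. Reductions from adaptive algorithms to structured ones are known in estimation [18] and for matrix-vector queries [19], and they motivated this work. Here the queries are the states of a noisy feedback loop, which may amplify any approximation error exponentially. We avoid this by using matrix inequalities that convert the error into a small change of width. The polynomial coordinates of Section V parallel those of average-case optimization [20].

### B. Contributions

- **Optimality of Linear Policies:** In dimension $m$, the best linear policy is within $O(\sqrt{\log m/m})$ of the best causal policy, with no heterogeneity bound (Theorem III.1).
- **Sharp Limit of Randomization:** For networks, we bound the cost of every policy over horizons of order $m$, with constants independent of the system (Theorem IV.1). Periodic linear policies match the resulting growth rate and average cost (Theorem IV.2).
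- **Policy Gradient at Any Width:** For episodic problems with one full-rank state coupling, policy gradient converges globally, and one simulator suffices to approach the optimum over all policies (Theorems V.1 and VI.1).

We also show that time variation can enlarge the admissible width by an arbitrarily large factor.

## II. Problem Formulation

Signals are matrices with $m$ columns, where $m$ is large. The state is $x_t\in\mathbb R^{n\times m}$, the input is $u_t\in\mathbb R^{p\times m}$, and $z_t$ stacks the two. The dynamics are

$$x_{t+1}=\mathcal A_0(z_t)+\sigma\sum_{j=1}^d\mathcal A_j(z_t)\,\Theta_j+s\,w_t. \tag{1}$$

The linear maps $\mathcal A_j:\mathbb R^{(n+p)\times m}\to\mathbb R^{n\times m}$ and the *width* $\sigma>0$ are known. The matrices $\Theta_j\in\mathbb R^{m\times m}$ have $\mathcal N(0,1/m)$ entries, are drawn once, and are hidden from the policy. The entries of $x_0$ and $w_t$ are $\mathcal N(0,1)$. All of these entries are independent. We take $s=1$ for process noise as in [4], and $s=0$ for the episodic setting of [8].

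A *policy* $\pi$ chooses $u_t$ as any measurable, possibly randomized, function of $x_0,\dots,x_t$. Its realized cost and DR objective are

$$\hat J_H=\frac1m\sum_{t=0}^{H-1}\|\mathcal C(z_t)\|_F^2,\qquad J_{DR}(\pi)=\mathbb E\,\hat J_H,$$

where $\mathcal C$ is linear and $\|\mathcal C(z)\|_F\ge\|z\|_F$. In lower bounds we condition on the policy's internal randomness and treat it as deterministic.

The model includes entrywise randomization of an arbitrary LQR problem. Take $n=p=1$, $d=2$, $\mathcal A_1(z)=x$ and $\mathcal A_2(z)=u$. After transposition, (1) has system matrices $A+\sigma\Theta_1^\top$ and $B+\sigma\Theta_2^\top$ for any nominal pair $(A,B)$. Fewer inputs are obtained by letting $\mathcal A_0$ and $\mathcal A_2$ ignore some coordinates of $u$.

Define the residuals $e_0=x_0$ and $e_{t+1}=x_{t+1}-\mathcal A_0(z_t)$. A symbol without a time index denotes the vertical stack over $0\le t<H$. Let $Y_j$ stack $0,\mathcal A_j(z_0),\dots,\mathcal A_j(z_{H-2})$, and let $\eta$ stack $x_0,sw_0,\dots,sw_{H-2}$. Then

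$$e=\eta+\sigma\sum_jY_j\Theta_j,\qquad z=T_0e+T_1u, \tag{2}$$

where $T_0,T_1$ are causal linear maps determined by $\mathcal A_0$. Each column of $\eta$ has covariance $W=\operatorname{diag}(I,sI,\dots,sI)$.

A policy is *linear* if $u$ is a causal linear function of $x$, or equivalently $u=\Phi e$ with $\Phi$ causal. We identify it with its response $T=T_0+T_1\Phi$.

**Definition II.1 (Mean-Field Cost).** For $\Sigma\succeq0$, let $e$ have independent $\mathcal N(0,\Sigma)$ columns and set $z=Te$. For this $z$, define

$$\mathcal G_T(\Sigma)=\frac1m\sum_j\mathbb E\,Y_jY_j^\top,\qquad c_T(\Sigma)=\frac1m\sum_t\mathbb E\|\mathcal C(z_t)\|_F^2.$$

Both maps are linear and order preserving. The delay in $Y_j$ gives $\mathcal G_T^H=0$, so the equation $\Sigma=W+\sigma^2\mathcal G_T(\Sigma)$ has the unique solution

$$\Sigma_T(\sigma)=\sum_{k<H}\sigma^{2k}\mathcal G_T^k(W). \tag{3}$$

We set $V_H(T,\sigma)=c_T(\Sigma_T(\sigma))$ and $V_H(\sigma)=\inf_TV_H(T,\sigma)$.

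The off-diagonal blocks of $\Sigma_T$ make future residuals partly predictable, and they depend on the policy. Learning and probing are therefore both present in $V_H$. From (3),

$$\gamma^{2(H-1)}V_H(\sigma)\le V_H(\gamma\sigma)\le V_H(\sigma)\quad\text{for }0<\gamma\le1. \tag{4}$$

We first show that $V_H(\sigma)$ is asymptotically the optimum over all policies. We then treat long horizons, and finally turn to policy gradient.

## III. Optimality of Linear Policies

We begin with an identity that holds for every policy and every $m$.

**Lemma III.1 (Innovations).** Let $\hat\Sigma=W+\frac{\sigma^2}{m}\sum_jY_jY_j^\top$ be computed along the trajectory. On an enlarged probability space,

$$e=L\Xi,\qquad LL^\top=\hat\Sigma,$$

where $\Xi$ stacks independent standard Gaussian matrices $\xi_0,\dots,\xi_{H-1}\in\mathbb R^{n\times m}$. The matrix $L$ is lower triangular, and each of its columns is zero or has a positive diagonal entry. Moreover, $z_t$ is a function of $\xi_0,\dots,\xi_t$.

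*Proof.* Stack $x_0$, the $w_t$, the $\sqrt m\,\Theta_j$ and $nH$ spare independent rows into a standard Gaussian matrix $G$. By (2), row $i$ of $e$ is $g_i^\top G$, where $g_i$ is determined by the earlier rows of $e$ and $g_i^\top g_l=\hat\Sigma_{il}$.

Apply Gram–Schmidt to write $g_i=\sum_{l\le i}L_{il}h_l$ with orthonormal $h_l$. If $g_i$ lies in the span of its predecessors, let $h_i$ select a new spare row, so that column $i$ of $L$ is zero. Let row $i$ of $\Xi$ be $h_i^\top G$.

Given the first $i-1$ rows of $\Xi$, the vectors $h_1,\dots,h_i$ are fixed. By induction, the component of $G$ orthogonal to $h_1,\dots,h_{i-1}$ is still standard Gaussian. Hence row $i$ is standard Gaussian and independent of the earlier rows. The last claim follows from the recursive construction. ∎

The next lemma allows us to replace the mean-field equation by an inequality.

**Lemma III.2 (Comparison).** If $a\ge0$, $\Sigma\succeq0$ and $\Sigma\succeq aW+\sigma^2\mathcal G_T(\Sigma)$, then $\Sigma\succeq a\Sigma_T(\sigma)$.

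*Proof.* Substitute the inequality into itself $H$ times, using that $\mathcal G_T$ preserves order and $\mathcal G_T^H=0$. ∎

For the rest of this section, $s=1$, $m\ge2$, and the operator norms of all $\mathcal A_j$ and $\mathcal C$ are at most $\kappa$. Constants $C,C_0,C_1$ depend only on $n,p,d,H,\sigma,\kappa$. Let $\delta_m=\sqrt{\log m/m}$.

A nonlinear policy can keep $L$ random even when $m$ is large. We handle this by conditioning on $L$, which reveals little about the noise. We use Talagrand's inequality [21]: any law $\nu$ can be coupled to the standard Gaussian with mean squared distance at most $2\,\mathrm{KL}(\nu\,\|\,\mathcal N(0,I))$. Applying it one step at a time preserves causality, as in [22].

**Lemma III.3 (Lower Bound).** Every policy satisfies $J_{DR}(\pi)\ge V_H(\sigma)-C\delta_m$.

*Proof.* The policy $u=0$ shows that $V_H(\sigma)\le C_0$. On the event $\{\hat J_H\le C_0\}$ we have $\|z\|_F^2\le C_0m$ and $\|L\|\le C$. Partition this event according to the cube of side $1/m$ that contains $L$. There are at most $m^{C_1}$ cells. Those of probability below $m^{-C_1-1}$ have total probability at most $1/m$. It therefore suffices to prove

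$$\mathbb E[\hat J_H\mid\mathcal E]\ge V_H(\sigma)-C\delta_m$$

for each remaining cell $\mathcal E$.

Let $\nu$ be the law of $\Xi$ given $\mathcal E$. Its relative entropy is $\log(1/\mathbb P(\mathcal E))\le C\log m$. Construct $(\Xi,\Xi')$ sequentially, drawing $(\xi_t,\xi_t')$ from an optimal coupling of $\nu(\cdot\mid\xi_0,\dots,\xi_{t-1})$ and the standard Gaussian. Then $\Xi\sim\nu$, and each $\xi'_t$ is standard Gaussian and independent of all earlier pairs. Expectations below refer to this coupling. Talagrand's inequality and the chain rule for entropy give

$$\mathbb E\|\Xi-\Xi'\|_F^2\le C\log m.$$

Fix a value $L_0$ that $L$ takes on $\mathcal E$, and set

$$\Sigma_0=L_0L_0^\top,\qquad e'=L_0\Xi',\qquad z'=T_0e'+T_1u,$$

where $u$ is still the input generated by $\Xi$. Since $e-e'=(L-L_0)\Xi+L_0(\Xi-\Xi')$, we have $\mathbb E\|z-z'\|_F^2\le C\log m$. Let $Y_j'$ and $\hat J_H'$ be computed from $z'$. Cauchy–Schwarz and $\|z\|_F^2\le C_0m$ give

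$$\Sigma_0\succeq(1-C\delta_m)I+\frac{\sigma^2}{m}\sum_j\mathbb E\,Y_j'Y_j'^\top,\qquad \mathbb E\hat J_H\ge\mathbb E\hat J_H'-C\delta_m. \tag{5}$$

Now project each entry of $u$, in $L^2$, onto the span of the entries of $\Xi'$. The input $u_t$ is independent of $\xi_\tau'$ for $\tau>t$, and $L_0$ is triangular and invertible. The projection is therefore $\Phi e'$ for a deterministic causal map $\Phi$. The projection of $z'$ is $Te'$, where $T=T_0+T_1\Phi$.

Orthogonal projection decreases second moment matrices, so (5) implies

$$\Sigma_0\succeq(1-C\delta_m)I+\sigma^2\mathcal G_T(\Sigma_0),\qquad \mathbb E\hat J_H\ge c_T(\Sigma_0)-C\delta_m.$$

We may assume $C\delta_m\le1$, since otherwise the claim holds with a larger constant. Lemma III.2 gives $c_T(\Sigma_0)\ge(1-C\delta_m)V_H(\sigma)$, and $V_H(\sigma)\le C_0$ completes the proof. ∎

The matching upper bound is proved in the appendix.

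**Lemma III.4 (Attainment).** The infimum defining $V_H(\sigma)$ is attained, and any minimizer $T$ satisfies $J_{DR}(T)\le V_H(\sigma)+C/\sqrt m$.

Lemmas III.3 and III.4 together give the first main result.

**Theorem III.1 (Linear Policies Are Asymptotically Optimal).** Let $s=1$. For every system (1) whose maps $\mathcal A_j,\mathcal C$ have norm at most $\kappa$,

$$V_H(\sigma)-C\sqrt{\frac{\log m}{m}}\;\le\;\inf_{\text{all }\pi}J_{DR}(\pi)\;\le\;\inf_{\text{linear }\pi}J_{DR}(\pi)\;\le\;V_H(\sigma)+\frac{C}{\sqrt m},$$

where $C$ depends only on $n,p,d,H,\sigma,\kappa$.

Neither stability nor small heterogeneity is assumed. The constant does grow with $H$, so questions of stabilization need a different argument.

## IV. Stabilization

From now on, the columns represent $m$ identical agents, coupled through the unknown matrices $\Theta_j$.

**Assumption 1 (Identical Agents).** There are matrices $A_j,B_j,C_z$, independent of $m$, such that $\mathcal A_j(z)=A_jx+B_ju$ and $\mathcal C(z)=C_zz$.

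These matrices are otherwise arbitrary. Letting $[A_j\ B_j]$, $j\ge1$, range over the matrix units perturbs every entry of the network's system matrices independently.

A linear policy is *local* if

$$u_t=\sum_{\tau\le t}K_{t\tau}x_\tau,\qquad K_{t\tau}\in\mathbb R^{p\times n}. \tag{6}$$

Each agent then applies the same gains to its own history, and $T$ acts by left multiplication.

**Lemma IV.1 (Local Policies Suffice).** Under Assumption 1, $V_H(\sigma)$ equals the infimum over local policies, and it does not depend on $m$.

*Proof.* For orthogonal $O$, the map $e\mapsto T(eO)O^\top$ is a linear policy with the same $\mathcal G_T$ and $c_T$. Its Haar average $\bar T$ commutes with right multiplication by orthogonal matrices, so it is local. By Jensen's inequality, $\mathcal G_{\bar T}(\Sigma)\preceq\mathcal G_T(\Sigma)$ and $c_{\bar T}(\Sigma)\le c_T(\Sigma)$ for all $\Sigma\succeq0$. Now apply (3). For local policies, neither map depends on $m$. ∎

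Write $Y_j=D_jz$. For a local policy, $\mathcal G_T(\Sigma)=\sum_jD_jT\Sigma T^\top D_j^\top$, and iterating (2) gives

$$z=\sum_{k<H}\ \sum_{j_1,\dots,j_k}\sigma^k\,TD_{j_k}T\cdots D_{j_1}T\;\eta\;\Theta_{j_1}\cdots\Theta_{j_k}. \tag{7}$$

Thus the map from $\eta_\tau$ to $z_t$ is a noncommutative polynomial $Z_{t\tau}$ in the $\Theta_j$, of degree at most $t-\tau$. Let $X_t$ denote the map from $x_0$ to $x_t$. For such a polynomial $X$, let $\|X\|_2^2$ be the sum of the squared Frobenius norms of its coefficients. Comparing (7) with (3), for $s=1$ we obtain

$$V_H(T,\sigma)=\sum_{\tau\le t<H}\|C_zZ_{t\tau}\|_2^2. \tag{8}$$

For $s=0$, only the terms with $\tau=0$ remain. The next lemma collects known facts, whose derivation is recalled in the appendix.

**Lemma IV.2 (Polynomial Norms).** Let $X$ be a fixed polynomial of degree at most $N$, acting on $\mathbb R^{n\times m}$. As $m\to\infty$, its squared Hilbert–Schmidt norm divided by $m$ converges in probability to $\|X\|_2^2$. Its operator norm converges in probability to a number $\|X\|_\infty$, and

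$$n^{-1/2}\|X\|_2\le\|X\|_\infty\le(N+1)^{3/2}\|X\|_2.$$

**Definition IV.1 (Optimal Rate and Average Cost).** With infima over local policies, and $s=1$ in the second line, set

$$\rho(\sigma)=\inf_{N\ge1}\inf_K\|X_N\|_\infty^{1/N}=\lim_{N\to\infty}\inf_K\|X_N\|_2^{1/N},$$

$$V_\infty(\sigma)=\sup_H\frac{V_H(\sigma)}H=\lim_{H\to\infty}\frac{V_H(\sigma)}H.$$

Both identities follow from Fekete's lemma. Running one policy after another shows that $\inf_K\|X_N\|_\infty$ is submultiplicative, and Lemma IV.2 compares the two norms. Keeping only the terms of (8) with $t<H$ or $\tau\ge H$ shows that $V_{H+H'}\ge V_H+V_{H'}$.

To reach long horizons, we extract a linear policy from each individual trajectory. Suppose $q=(n+p)H\le m$, and build a list of $q$ row vectors as follows. At time $t$, first append the rows of $\xi_t/\sqrt m$. Then, for each row of $u_t$, append a unit vector orthogonal to the current list, chosen so that the enlarged list spans that row. If the row is already spanned, make any measurable choice. Let $F\in\mathbb R^{q\times m}$ collect the list.

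**Lemma IV.3 (Explored Directions).** Let $\varepsilon\in(0,1)$ and $q\le\varepsilon^2m/64$. For every policy, $FF^\top\succeq(1-\varepsilon)^2I$ with probability at least $1-2e^{-\varepsilon^2m/32}$.

*Proof.* Gram–Schmidt gives $F=\Lambda O$, where $\Lambda$ is lower triangular and $O$ has orthonormal rows. An appended unit vector contributes a row of the identity to $\Lambda$. A Gaussian row in position $i$ is independent of the earlier list. It contributes independent $\mathcal N(0,1/m)$ entries below the diagonal, and a diagonal entry distributed as $\chi_{m-i+1}/\sqrt m$. In particular, the law of $\Lambda$ does not depend on the policy.

The strictly lower part of $\Lambda$ is a $q\times q$ Gaussian matrix with a fixed set of entries deleted. By Jensen's inequality, its expected norm is at most $2\sqrt{q/m}$. By Gaussian concentration, its norm exceeds $(2\sqrt q+r)/\sqrt m$ with probability at most $e^{-r^2/2}$.

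Next, $\mathbb E\chi_{m-i+1}\ge\sqrt{m-q}\ge\sqrt m-\sqrt q$. Hence some diagonal entry is below $1-(2\sqrt q+r)/\sqrt m$ with probability at most $qe^{-(\sqrt q+r)^2/2}\le e^{-r^2/2}$.

Outside these two events, the least singular value of $\Lambda$ is at least $1-(4\sqrt q+2r)/\sqrt m$. Take $r=\varepsilon\sqrt m/4$. ∎

**Theorem IV.1 (Adaptation Gains at Most a Small Change of Width).** Suppose Assumption 1 holds. Let $s\in\{0,1\}$, $\varepsilon\in(0,1)$ and

$$H\le\frac{\varepsilon^2m}{64(n+p)}.$$

For every policy, with probability at least $1-2e^{-\varepsilon^2m/32}$,

$$\hat J_H\ge(1-\varepsilon)^2\,V_H\big((1-\varepsilon)\sigma\big) \tag{9}$$

and

$$\frac{\|x_t\|_F}{\sqrt m}\ge\frac{(1-\varepsilon)^{t+1}\rho(\sigma)^t}{(t+1)^{3/2}}\quad\text{for all }t<H. \tag{10}$$

*Proof.* Fix an outcome in the event of Lemma IV.3, and put $\gamma=1-\varepsilon$. Call a row of $\Xi$ active if the corresponding column of $L$ is nonzero. By Lemma III.1, the active rows up to time $t$ are linear combinations of the rows of $e_0,\dots,e_t$. Let $F_0$ collect the rows of $F$ that do not come from active rows.

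By construction of $F$, we can write $u=\Phi e+\Phi'F_0$ with $\Phi$ block lower triangular. These matrices depend on the outcome. For the fixed outcome, however, $T=T_0+T_1\Phi$ is the response of a local linear policy, and

$$z=TL\Xi+T_1\Phi'F_0.$$

The two terms involve disjoint rows of $F$. Hence $z/\sqrt m=EF$ for a matrix $E$ with $EE^\top\succeq T\hat\Sigma T^\top$, and Lemma IV.3 gives

$$\frac1m zz^\top\succeq\gamma^2\,T\hat\Sigma T^\top.$$

Substituting into the definition of $\hat\Sigma$,

$$\hat\Sigma=W+\sigma^2\sum_jD_j\frac{zz^\top}mD_j^\top\succeq W+(\gamma\sigma)^2\,\mathcal G_T(\hat\Sigma).$$

Lemma III.2 at width $\gamma\sigma$ now yields

$$\frac1mzz^\top\succeq\gamma^2\,T\,\Sigma_T(\gamma\sigma)\,T^\top. \tag{11}$$

Taking the trace against the cost weights gives $\hat J_H\ge\gamma^2V_H(T,\gamma\sigma)$, which implies (9).

By (7), the $x_t$ block of $T\Sigma_T(\gamma\sigma)T^\top$ has trace at least $\gamma^{2t}\|X_t\|_2^2$, with $X_t$ computed at width $\sigma$. Lemma IV.2 gives $\|X_t\|_2\ge\rho(\sigma)^t/(t+1)^{3/2}$, which proves (10). ∎

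Periodic policies attain these bounds. The construction is given in the appendix.

**Lemma IV.4 (Periodic Attainment).** Suppose Assumption 1 holds, $s=1$ and $\rho(\sigma)<1$. Then $V_\infty(\sigma)<\infty$. For each $\delta>0$ there is a periodic local linear policy with finite memory, independent of $m$, with the following property. With probability tending to one over $\Theta$, the closed loop is exponentially stable and

$$\limsup_{H\to\infty}\frac1H\mathbb E[\hat J_H\mid\Theta]\le V_\infty(\sigma)+\delta.$$

**Theorem IV.2 (Sharp Limit of Domain Randomization).** Suppose Assumption 1 holds and $s=1$.

1. If $\rho(\sigma)<1$, then for each $\delta>0$ a periodic local linear policy stabilizes the network with long-run average cost at most $V_\infty(\sigma)+\delta$, with probability tending to one. Conversely, there are $c,H_0>0$ such that every policy satisfies $\hat J_H/H\ge V_\infty(\sigma)-\delta$ with probability at least $1-2e^{-cm}$, for each $H_0\le H\le cm$.
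2. If $\rho(\sigma)>1$, there are $c,c'>0$ such that, for large $m$, every policy satisfies $\hat J_{\lfloor cm\rfloor}\ge e^{c'm}$ with probability at least $1-2e^{-cm}$.

*Proof.* The upper bound is Lemma IV.4. For the converse in part 1, choose $H_1$ and then $\varepsilon$ so that $(1-\varepsilon)^{2H_1}V_{H_1}(\sigma)/H_1\ge V_\infty(\sigma)-\delta/2$. By (9), superadditivity and (4),

$$\hat J_H\ge\lfloor H/H_1\rfloor\,(1-\varepsilon)^{2H_1}V_{H_1}(\sigma).$$

This gives the claim once $H$ is large. For part 2, choose $\varepsilon$ with $(1-\varepsilon)\rho(\sigma)>1$ and apply (10) at the last time step. ∎

The function $\rho$ is nondecreasing and continuous on $(0,\infty)$, because (7) gives $\gamma\rho(\sigma)\le\rho(\gamma\sigma)\le\rho(\sigma)$ for $\gamma\le1$. Apart from the boundary case $\rho(\sigma)=1$, a centralized adaptive policy can avoid an exponential cost exactly when a decentralized linear one can.

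## V. Policy Gradient Convergence

We now identify a class in which policy gradient finds the optimal linear policy at every width.

**Assumption 2 (Full-Rank State Coupling).** Assumption 1 holds with $d=1$, $B_1=0$ and $A_1$ invertible. The problem is episodic ($s=0$), and $m\ge H$.

There are still $m^2$ unknown parameters. Draw $M\ge1$ independent simulators $\Theta^{(1)},\dots,\Theta^{(M)}$, and update the gains in (6) by

$$K^{(i+1)}=K^{(i)}-\alpha\nabla J_{SA}(K^{(i)}),\qquad J_{SA}(K)=\frac1M\sum_{l=1}^M\mathbb E[\hat J_H\mid\Theta^{(l)}]. \tag{12}$$

By (7), $z_t=\sum_{k\le t}Z_t^kx_0\Theta^k$, where the coefficient $Z_t^k$ stacks a state part $X_t^k$ and an input part $U_t^k$. Averaging over $x_0$ gives

$$J_{SA}(K)=\sum_{t<H}\sum_{k,k'\le t}\Gamma_{kk'}\langle C_zZ_t^k,C_zZ_t^{k'}\rangle,\qquad \Gamma_{kk'}=\frac1{Mm}\sum_l\big\langle(\Theta^{(l)})^k,(\Theta^{(l)})^{k'}\big\rangle. \tag{13}$$

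A Gaussian matrix almost surely has distinct eigenvalues, so its powers of order $0,\dots,H-1$ are linearly independent. Hence $\mu=\lambda_{\min}(\Gamma)>0$ almost surely.

**Lemma V.1 (Hidden Convexity).** Under Assumption 2, the map $K\mapsto U=(U_t^k)_{k\le t<H}$ is a polynomial bijection with a polynomial inverse $\Psi$. Moreover, $f=J_{SA}\circ\Psi$ is a $2\mu$-strongly convex quadratic, and $f(U)\ge\mu\|U\|_F^2$.

*Proof.* With out-of-range coefficients set to zero,

$$X_0^0=I,\qquad X_{t+1}^k=A_0X_t^k+\sigma A_1X_t^{k-1}+B_0U_t^k.$$

Thus the state coefficients are affine in $U$, and $X_t^t=(\sigma A_1)^t$. Given the input coefficients before time $t$, the equations

$$U_t^k=\sum_{k\le\tau\le t}K_{t\tau}X_\tau^k,\qquad 0\le k\le t,$$

form a block triangular system for $K_{t0},\dots,K_{tt}$. Its diagonal blocks are constant and invertible, so back substitution gives a unique solution that is polynomial in $U$. The remaining claims follow from (13), $\Gamma\succeq\mu I$ and $\|C_zZ_t^k\|_F\ge\|U_t^k\|_F$. ∎

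It follows that the sublevel set $\mathcal K_0=\{K:J_{SA}(K)\le J_{SA}(K^{(0)})\}$ is compact. Let $\ell$ bound $\|\nabla^2J_{SA}\|$ on $\mathcal K_0$, and let $\beta$ bound $\|D\Psi\|$ on $\Psi^{-1}(\mathcal K_0)$.

**Theorem V.1 (Global Convergence at Any Width).** Under Assumption 2, for any $K^{(0)}$ and $\alpha=1/\ell$, the iterates (12) satisfy

$$J_{SA}(K^{(i)})-\min J_{SA}\le\Big(1-\frac{2\mu}{\ell\beta^2}\Big)^i\big(J_{SA}(K^{(0)})-\min J_{SA}\big).$$

*Proof.* Strong convexity and the chain rule give gradient domination on $\mathcal K_0$:

$$J_{SA}(K)-\min J_{SA}\le\frac{\|\nabla f(U)\|_F^2}{4\mu}\le\frac{\beta^2}{4\mu}\|\nabla J_{SA}(K)\|_F^2.$$

Along a nonzero gradient step, Taylor's bound keeps the cost strictly below its starting value for as long as the step stays in $\mathcal K_0$. The step therefore never leaves $\mathcal K_0$, and it lowers the cost by at least $\|\nabla J_{SA}\|_F^2/(2\ell)$. Combining the two inequalities proves the claim. ∎

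No stabilizing initialization or discount schedule is needed. When $\frac12I\preceq\Gamma\preceq2I$, the constants can be chosen independently of $m$. They may grow rapidly with $H$.

## VI. Sampling

The simulators enter (13) only through $\Gamma$, which concentrates even when $M=1$. This lets us compare the trained policy with all policies.

**Theorem VI.1 (One Simulator Suffices).** Suppose Assumption 2 holds. There is a constant $C$, depending only on $n,p,H$, such that the following holds for $m\ge C$ and $M\ge1$. With probability at least $1-C/m$, every $K$ with $J_{SA}(K)\le\min J_{SA}+\delta$ satisfies

$$J_{DR}(K)\le\Big(1+C\sqrt{\tfrac{\log m}m}\Big)\Big(\inf_{\text{all }\pi}J_{DR}(\pi)+\delta\Big).$$

*Proof.* Wick's formula gives $\mathbb E\Gamma=I+O(1/m)$. The Gaussian Poincaré inequality, together with the bounded moments of $\|\Theta\|$, gives $\operatorname{Var}\Gamma_{kk'}=O(1/m^2)$. Hence $\|\Gamma-I\|\le m^{-1/2}$ with probability $1-O(1/m)$.

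Replacing $\Gamma$ in (13) by $\mathbb E\Gamma$ gives $J_{DR}(K)$, and replacing it by $I$ gives the mean-field cost. The three objectives therefore agree within a factor $1+O(m^{-1/2})$, uniformly in $K$. By Lemma IV.1,

$$J_{DR}(K)\le\big(1+O(m^{-1/2})\big)\big(V_H(\sigma)+\delta\big).$$

Finally, apply (9) with $\varepsilon^2=(64(n+p)H+32\log m)/m$. Together with (4), it gives $J_{DR}(\pi)\ge(1-2/m)(1-\varepsilon)^{2H}V_H(\sigma)$ for every $\pi$. ∎

## VII. Examples

*a) An Explicit Threshold:* For scalar agents ($n=1$), with any $d$ and $p$,

$$\rho(\sigma)=\min_{k\in\mathbb R^p}\Big\{|A_0+B_0k|+\sigma\Big(\sum_{j\ge1}(A_j+B_jk)^2\Big)^{1/2}\Big\}. \tag{14}$$

Call the minimum $r$. The binomial theorem shows that the minimizing static gain has $\|X_N\|_2\le r^N$.

For the converse, $r$ is a distance to a subspace. By duality, there are $|\theta_0|\le1$ and $\sum_{j\ge1}\theta_j^2\le1$ such that

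$$\theta_0B_0+\sigma\sum_{j\ge1}\theta_jB_j=0,\qquad\theta_0A_0+\sigma\sum_{j\ge1}\theta_jA_j=r.$$

For any local policy, replace $\Theta_j$ by $\theta_j$ in $X_t$, and multiply each term of degree $i$ by $\theta_0^{t-i}$. The input drops out of the resulting recursion, so the value is $r^t$. Cauchy–Schwarz gives $r^N\le\sqrt{N+1}\,\|X_N\|_2$, which proves (14).

In particular, randomize every entry of the nominal pair $(aI,I)$. Then $\rho(\sigma)=\sigma\sqrt{1+a^2}$ for $\sigma\le1$, and $\rho(\sigma)\ge\sigma$ always. The transition over all policies occurs at $\sigma=1/\sqrt{1+a^2}$. The heterogeneity there is of constant order, whereas the condition of [4] permits $O(m^{-11/2})$.

*b) Time Variation Is Necessary:* Let $d=1$, and write $\theta$ for right multiplication by $\sigma\Theta_1$. For $\delta>0$, consider

$$x_{t+1}=\begin{bmatrix}2&0\\0&2+\delta\end{bmatrix}x_t+\begin{bmatrix}\theta-1\\\theta+1\end{bmatrix}u_t.$$

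We claim that $\rho(\sigma)\le(2+\delta)\sigma$. Let $v_1,v_2$ be the rows of $x_0$. In the noise-free response, applying an input $u$ makes $\theta u$ available to a local linear policy. Apply $v_1$ and $v_2$, form $g=\frac{1+\theta}2v_1+\frac{1-\theta}2v_2$, and then apply $g,\theta g,\dots,\theta^{k-1}g$.

The pair $(A_0,[1\ 1]^\top)$ is controllable. Two further inputs therefore give $x_N=A_0^Nx_0+\operatorname{diag}(\theta-1,\theta+1)h$ for any pair $h$ of available signals, with $N=k+4$. Since

$$g-v_1=\tfrac{\theta-1}2(v_1-v_2),\qquad g-v_2=\tfrac{\theta+1}2(v_1-v_2),$$

we can make the rows of $x_N$ equal to $2^N\theta^kg$ and $(2+\delta)^N(-\theta)^kg$. This proves the claim, so periodic policies handle every $\sigma<1/(2+\delta)$.

Now let every agent use one fixed time-invariant linear controller, of any order. Because there is one input, $\det(I-\lambda A_{cl}(\theta))=a(\lambda)+\theta b(\lambda)$ for scalar $\theta$. If the network is stable with probability tending to one, the circular law [23] forces $a+\theta b\ne0$ for $|\lambda|<1$ and $|\theta|\le\sigma$. Thus $|b/a|\le1/\sigma$ on the unit disc.

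The uncontrollable modes at $\theta=\pm1$ force $b/a=-1$ at $\lambda=1/2$ and $b/a=1$ at $\lambda=1/(2+\delta)$. These points are at most $\delta/4$ apart, and the Schwarz–Pick lemma bounds the derivative between them by $4/(3\sigma)$. Hence $\sigma\le\delta/6$. The ratio of the two admissible widths is unbounded as $\delta\to0$.

*c) The Horizon Has the Right Order:* For $x_{t+1}=\sigma x_t\Theta+u_t$ with $n=1$, formula (14) gives $\rho=\sigma$. Under zero input, $x_0,\dots,x_{m-1}$ almost surely form a basis. A nonlinear policy then knows $\Theta$ at time $m$ and can set $x_{m+1}=0$. So (10) cannot hold beyond horizons of order $m$.

## VIII. Discussion

Three limitations remain.

- **Optimization beyond Assumption 2:** The reduction to linear policies holds with process noise and many couplings, but our convergence guarantee does not. We do not know when $V_H$ can be minimized efficiently in general.
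- **Long horizons for general systems:** Theorem III.1 allows any nominal system at a fixed horizon, while the bounds over horizons of order $m$ use identical agents. The case $\rho(\sigma)=1$ is also open.
- **Other distributions:** The lower bounds use Gaussian randomization of many parameters. When only a few physical parameters are unknown, they may be identified quickly, and nonlinear policies can help.

## IX. Conclusion

For high-dimensional Gaussian randomization, the DR problem over all causal policies reduces to a deterministic problem over linear ones. For networks, this reduction determines how wide the randomization can be and what cost is achievable before the system can be identified. On that time scale, time variation can matter greatly, while nonlinearity and centralization offer no asymptotic gain.

## References

[1] J. Tobin et al., "Domain randomization for transferring deep neural networks from simulation to the real world," *IROS*, 2017.

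[2] X. B. Peng, M. Andrychowicz, W. Zaremba, and P. Abbeel, "Sim-to-real transfer of robotic control with dynamics randomization," *ICRA*, 2018.

[3] I. Akkaya et al., "Solving Rubik's cube with a robot hand," arXiv:1910.07113, 2019.

[4] T. Fujinami, B. D. Lee, N. Matni, and G. J. Pappas, "Policy gradient for LQR with domain randomization," arXiv:2503.24371, 2025.

[5] A. Nguyen-Le and N. Matni, "On globally optimal stochastic policy gradient methods for domain randomized LQR synthesis," arXiv:2603.14197, 2026.

[6] T. Fujinami, B. D. Lee, A. Tsiamis, N. Matni, and G. J. Pappas, "Policy gradient over history-dependent policy classes for LQR with domain randomization," arXiv:2609.16300, 2026.

[7] A. Pasdar and F. Adib Yaghmaie, "Policy iteration for domain randomized linear quadratic systems," arXiv:2609.04794, 2026.

[8] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *ICML*, 2018.

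[9] B. Gravell, P. Mohajerin Esfahani, and T. Summers, "Learning optimal controllers for linear systems with multiplicative noise via policy gradient," *IEEE Trans. Autom. Control*, 2021.

[10] A. A. Feldbaum, "Dual control theory I," *Avtomatika i Telemekhanika*, 1960.

[11] Y. Wang, Y. Li, and H. Hjalmarsson, "Dynamic programming for a linear-Gaussian dual control problem," arXiv:2610.18630, 2026.

[12] A. Shakouri, M. Heidema, and H. J. van Waarde, "Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback," arXiv:2608.19010, 2026.

[13] P. Khargonekar, K. Poolla, and A. Tannenbaum, "Robust control of linear time-invariant plants using periodic compensation," *IEEE Trans. Autom. Control*, 1985.

[14] X. Chen and E. Hazan, "Black-box control for linear dynamical systems," *COLT*, 2021.

[15] H. Sompolinsky, A. Crisanti, and H. J. Sommers, "Chaos in random neural networks," *Phys. Rev. Lett.*, 1988.

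[16] E. Bolthausen, "An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model," *Commun. Math. Phys.*, 2014.

[17] M. Bayati and A. Montanari, "The dynamics of message passing on dense graphs, with applications to compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

[18] M. Celentano, A. Montanari, and Y. Wu, "The estimation error of general first order methods," *COLT*, 2020.

[19] S. Chewi, J. de Dios Pont, J. Li, C. Lu, and S. Narayanan, "Query lower bounds for log-concave sampling," *FOCS*, 2023.

[20] F. Pedregosa and D. Scieur, "Average-case acceleration through spectral density estimation," *ICML*, 2020.

[21] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, 1996.

[22] J. Backhoff, M. Beiglböck, Y. Lin, and A. Zalashko, "Causal transport in discrete time and applications," *SIAM J. Optim.*, 2017.

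[23] Z. D. Bai, "Circular law," *Ann. Probab.*, 1997.

[24] U. Haagerup and S. Thorbjørnsen, "A new application of random matrices: $\mathrm{Ext}(C^*_{\mathrm{red}}(F_2))$ is not a group," *Ann. Math.*, 2005.

[25] H. Schultz, "Non-commutative polynomials of independent Gaussian random matrices. The real and symplectic cases," *Probab. Theory Relat. Fields*, 2005.

[26] T. Kemp and R. Speicher, "Strong Haagerup inequalities for free R-diagonal elements," *J. Funct. Anal.*, 2007.

## Appendix

### A. Proof of Lemma III.4

Since $V_H(T,\sigma)\ge c_T(I)\ge\|T\|_{HS}^2/m$, the objective is coercive and has a minimizer $T$. Let $\Sigma^\circ=\Sigma_T(\sigma)$, with Cholesky factor $L^\circ$. From $c_T(\Sigma^\circ)\le C_0$ and $\operatorname{tr}\mathcal G_T(\Sigma^\circ)\le d\kappa^2c_T(\Sigma^\circ)$, we get $I\preceq\Sigma^\circ\preceq CI$.

*The minimizer has bounded operator norm.* Define a symmetric matrix $\Lambda$ by

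$$\operatorname{tr}(\Lambda S)=c_T\big((\mathrm{id}-\sigma^2\mathcal G_T)^{-1}S\big)\quad\text{for all symmetric }S.$$

Then $\Lambda\succeq0$ and $\operatorname{tr}\Lambda=V_H(\sigma)\le C_0$. Differentiating the mean-field equation shows that $V_H(\cdot,\sigma)$ has the same gradient at $T$ as the convex quadratic

$$T'\mapsto c_{T'}(\Sigma^\circ)+\sigma^2\operatorname{tr}\big(\Lambda\,\mathcal G_{T'}(\Sigma^\circ)\big).$$

Thus $T$ also minimizes this quadratic. It equals $\mathbb E\langle z,Pz\rangle/m$ with $z=T'(L^\circ\Xi)$, for an operator $I\preceq P\preceq CI$.

Since $z$ contains $u$, we have $T_1^*PT_1\succeq I$. Factor this operator as $\Omega^*\Omega$, with $\Omega$ and $\Omega^{-1}$ causal and $\|\Omega^{-1}\|\le1$. Completing the square shows that $\Omega\Phi L^\circ$ is the causal part of $-\Omega^{-*}T_1^*PT_0L^\circ$. The causal part is a sum of $H$ block diagonals, so taking it increases the operator norm by at most a factor $H$. Hence $\|\Phi\|\le C$ and $\|T\|\le C$.

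*The true cost is close to the mean-field cost.* Run $T$ on system (1), so that $z=T(L\Xi)$ by Lemma III.1. Let $z^\circ=T(L^\circ\Xi)$. The cost of $z^\circ$ and the entries of $Y_j^\circ Y_j^{\circ\top}/m$ are quadratic forms in $nHm$ standard Gaussians, with matrices of norm $O(1/m)$. They are therefore within $O(m^{-1/2})$ of their means in every $L^r$, $r<\infty$. In particular,

$$\hat\Sigma-\Sigma^\circ=\frac{\sigma^2}m\sum_j\big(Y_jY_j^\top-Y_j^\circ Y_j^{\circ\top}\big)+O(m^{-1/2}).$$

We show by induction that the first $t$ block rows of $L-L^\circ$ are $O(m^{-1/2})$ in every $L^r$. The first block rows agree exactly. Suppose the claim holds for $t$. The first $t+1$ blocks of $Y_j$ depend only on the first $t$ block rows of $L$. Since $\|T\|\le C$, Hölder's inequality bounds the leading $(t+1)\times(t+1)$ blocks of $\hat\Sigma-\Sigma^\circ$ by $O(m^{-1/2})$ in every $L^r$. On $\{\Sigma\succeq I\}$, the derivative of the Cholesky map is bounded by a polynomial in $\|\Sigma\|$. This gives the claim for $t+1$.

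It follows that the expected costs of $z$ and $z^\circ$ differ by $O(m^{-1/2})$. The latter is $V_H(\sigma)$. ∎

### B. Proof of Lemma IV.2

We use the strong convergence theorem of Haagerup and Thorbjørnsen [24], in the real case due to Schultz [25]. For any fixed polynomial with matrix coefficients in the $\Theta_j$ and their transposes, the normalized trace and the operator norm converge in probability to those of the same polynomial in a free circular family $c_1,\dots,c_d$.

Realize $c_j=l_j+r_j^*$ on Fock space, where $l_j,r_j$ are $2d$ creation operators. These are isometries with orthogonal ranges. Distinct words in the $c_j$ send the vacuum to orthonormal vectors. This gives the Hilbert–Schmidt limit, and the lower bound on $\|X\|_\infty$ follows because the domain has dimension $nm$.

The upper bound is a Haagerup-type inequality (see [26]). Since $r_i^*l_j=0$, a word of length $k$ expands into $k+1$ terms, each a product of $l$'s followed by a product of $r^*$'s. Fix the length and the splitting point, and sum over words. The result is a block matrix of the coefficients, multiplied on each side by a contraction, so its norm is at most the Frobenius norm of those coefficients. If $X^{(k)}$ is the part of degree $k$, then

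$$\|X\|_\infty\le\sum_{k\le N}(k+1)\|X^{(k)}\|_2\le(N+1)^{3/2}\|X\|_2. \qquad ∎$$

### C. Proof of Lemma IV.4

Since $\rho(\sigma)<1$, some local policy of length $N$ has $\|X_N\|_\infty<1/2$. Repeat it, clearing the memory every $N$ steps, and call the result the stabilizer. Its responses satisfy $\|Z_{t\tau}\|_\infty\le C\,2^{-(t-\tau)/N}$. By (8), $V_\infty(\sigma)<\infty$. With probability tending to one, the same bound holds at finite $m$ for all $t,\tau$, since it follows from bounds on finitely many polynomials.

Fix a large $H$ and a local policy with mean-field cost at most $HV_\infty+1$. The constants in $O(\cdot)$ below do not depend on $H$ or $m$. By averaging in (8), there are $\tau_0$ among the first $\lceil\sqrt H\rceil$ times and $t_0$ among the last $\lceil\sqrt H\rceil$ times with

$$\sum_t\|C_zZ_{t\tau_0}\|_2^2=O(\sqrt H),\qquad\sum_\tau\|C_zZ_{t_0\tau}\|_2^2=O(\sqrt H). \tag{15}$$

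One period has two phases. The first applies the gains $K_{t\tau}$ with $\tau_0\le\tau\le t<t_0$, treating the current state as $x_{\tau_0}$. Its responses are exactly the corresponding $Z_{t\tau}$. The second runs the stabilizer for $N\lceil C'\log H\rceil$ steps.

By Lemma IV.2, every response of the first phase has $\|\cdot\|_\infty=O(H^2)$. Choose $C'$ large enough, and let $m\to\infty$ with $H$ fixed. With probability tending to one, the transition map of a period has norm at most $1/2$, and the noise accumulated over a period has a covariance of operator norm $O(1)$. The closed loop is then exponentially stable, and the state covariance at the start of every period has operator norm $O(1)$.

It remains to bound the expected cost of a period given $\Theta$, using the Hilbert–Schmidt limits of Lemma IV.2. In the first phase, new noise contributes at most $HV_\infty+2$, and the starting state contributes $O(\sqrt H)$ by the first bound in (15). By the second bound, that phase ends with $\mathbb E\|x\|_F^2/m=O(\sqrt H)$. The second phase therefore costs $O(\sqrt H+\log H)$.

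The period has length at least $H-O(\sqrt H)$, so the average cost is at most $V_\infty+O(H^{-1/2})$. Taking $H$ large completes the proof. ∎
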